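# Robust Single-Linkage for Every Criterion at Once

Claude

*Autonomous unpublished manuscript*

## Abstract

Single-linkage can be made robust by scoring a clustering on its $r$ smallest intercluster distances, but there are many ways to combine these distances. We ask how many $k$-clusterings of $n$ points must be kept so that *every* monotone way of combining them has an optimum among those kept. We show that the answer is $n^{\Theta(\min(k,r)+\log r)}$ (for $k\le n^{1/3}$), already in the plane, and that a sufficient list can be computed in randomized time $n^{O(k+\log r)}$. Under the Exponential Time Hypothesis the logarithm is needed even to optimize one weighted sum with increasing weights. For decreasing weights and 2 clusters, time $n^{O(\log\log r)}$ suffices. The same methods show that minimum-norm global cut has complexity $n^{\Theta(\log n)}$ under that hypothesis, and that one data set can have $n^{\Theta(\log n/\log\log n)}$ different minimum cuts, but no more, as the similarity kernel varies.

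## 1 Introduction

The single-linkage criterion scores a clustering by the smallest distance between points of different clusters. It uses only the order of the distances and is easy to optimize, but one misplaced point can ruin it. In their paper on Q-clustering, Narasimhan, Jojic and Bilmes [1] proposed keeping the $r$ smallest intercluster distances and comparing them lexicographically, with priority to the largest. They found $r$ difficult to select, and asked for better-behaved variants that keep a guarantee of optimality.

Many variants are available. We could take the median of the $r$ distances, a trimmed mean, or any weighted sum. The question we study is whether the choice has to be made in advance. *How short can a list of clusterings be if it contains an optimum for every monotone function of the $r$ smallest distances, and how fast can it be found?* Such a list also serves every smaller value of $r$. For $r=1$ one clustering is enough.

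We show that the exponent of $n$ grows with the logarithm of $r$, and that the number of clusters enters it additively. The list is therefore of quasi-polynomial size for fixed $k$, even when all intercluster distances count. We then consider optimizing a single weighted sum. Here the direction of the weights matters. Increasing weights, which discount the closest pairs as [1] recommends, are as hard as the general case. Decreasing weights allow an exponentially smaller exponent.

We know of no earlier study of this question. Ordinal costs with $t$ levels can be treated as $t$ objectives [6], and minimum cuts with $t$ objectives can be found and enumerated in time $n^{O(t)}$ [4, 5]. Applied directly, this gives $n^{O(r)}$ for two clusters. Minimum-norm optimization [7, 8] also scores a solution by its sorted weights. It handles the sum of the $q$ largest weights exactly, but its general results for other norms are approximations. We borrow from [7] the idea of guessing the sorted weights at powers of two, from [4] the reduction to near-minimum cuts, and from [5, 9, 15] random contraction with an adaptively chosen objective. A different problem, hedge cut, is known to have quasi-polynomial complexity [10, 11], with a $(\log\log n)^2$ gap in the exponent in [11]. Our algorithm for decreasing weights adapts the distinction between large and small hedges from [10, 12].

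## 2 Background and Notation

Let $S$ be a set of $n$ points with a symmetric distance $d$ taking values in a totally ordered set. A *$k$-clustering* is a partition of $S$ into $k\ge2$ nonempty parts. It *cuts* a pair if the two points lie in different parts. Let $D_1(\mathcal S)\le D_2(\mathcal S)\le\cdots$ be the distances of the pairs cut by $\mathcal S$, padded with $\infty$. For $1\le r\le n^2$, the *profile* of $\mathcal S$ is $(D_1,\dots,D_r)$. A *robust criterion* is a coordinatewise nondecreasing function of the profile, to be maximized. Logarithms are in base 2.

A profile is *admissible* if it is coordinatewise maximal among the profiles of all $k$-clusterings, and a clustering is admissible if its profile is. Every robust criterion has an admissible optimum. Conversely, an admissible profile $\pi$ is the only optimal profile for the indicator function of "at least $\pi$". So the shortest list serving all robust criteria has exactly one clustering for each admissible profile.

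A *linear* criterion has the form $\sum_{i\le r}w_iD_i$, with real distances and $w_i\ge0$. Here we read $\infty$ as a fixed number no smaller than any distance. In *minimum-norm $k$-cut* we are given a graph with nonnegative edge weights, and minimize a monotone symmetric norm of the vector of cut weights. This is a robust criterion with $r=\binom n2$: give non-edges weight zero and take $d$ to be minus the weight. *Ordered norms* correspond to linear criteria with $w_1\ge w_2\ge\cdots$.

It is proposed in [1, Section 3.3] that Queyranne's algorithm [2] optimizes the lexicographic criterion, on the ground that it is consistent in the sense of Rizzi [3]. Consistency fails, however. Take $r=2$ and $d(a,b)=2$, and let the distances to a two-point set $W$ be $4,5$ from $a$ and $1,6$ from $b$. The pairs $(D_2,D_1)$ satisfy $(5,4)\prec(6,1)$. After $d(a,b)$ is included on both sides they become $(4,2)\succ(2,1)$, so the order is reversed. We therefore use different tools.

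We use two facts about a connected graph with positive edge weights. For an integer $\alpha\ge1$, at most $n^{2\alpha}$ cuts have weight within a factor $\alpha$ of the minimum [9]. The cuts can be listed in order of weight with polynomial delay [13].

Our hardness results assume the Exponential Time Hypothesis (ETH). By sparsification [14] and the standard linear-size reduction, ETH implies that Not-All-Equal 3-SAT on $\nu$ variables has no $2^{o(\nu)}$ algorithm.

Section 3 gives matching upper and lower bounds for general robust criteria. Section 4 treats two smaller classes, and Section 5 collects the bounds.

## 3 Robust Single-Linkage: Maximizing all criteria at once

We first list the admissible 2-clusterings, and then the admissible $k$-clusterings. In Subsections 3.3 and 3.4 we show that neither the length of the list nor the running time can be improved beyond a constant factor in the exponent, the latter for $k=2$ and under ETH.

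For the upper bounds we break ties between distances arbitrarily. This loses nothing. Every clustering is weakly dominated by one that is admissible after tie-breaking, and the domination persists when the ties are restored.

### 3.1 Optimal 2-clusterings

Domination involves $r$ comparisons, but logarithmically many give a sufficient condition for it. Put $\ell=\lfloor\log r\rfloor+1$ and $r_j=\min(2^{j+1}-1,r)$ for $0\le j<\ell$. Given $\mathcal S$, let $G_j$ be the set of pairs at distance at most $D_{r_j}(\mathcal S)$. There are at most $n^{2\ell}$ possible sequences $(G_j)$, so an algorithm can try them all.

**Lemma 1.** *Let $\mathcal S$ be an admissible $k$-clustering. Then $\mathcal S$ cuts fewer than $2^{j+1}$ pairs of $G_j$ for every $j$, and every $k$-clustering cuts at least $2^j$ pairs of $G_j$ for some $j$.*

*Proof.* The first claim holds because distances are distinct. Suppose that $\mathcal T$ cuts fewer than $2^j$ pairs of $G_j$ for every $j$. For $2^j\le i\le r_j$, the entry $D_i(\mathcal T)$ is then either $\infty$ or greater than $D_{r_j}(\mathcal S)\ge D_i(\mathcal S)$. These ranges cover $1,\dots,r$, and $D_1(\mathcal S)$ is finite. So $\mathcal T$ strictly dominates $\mathcal S$, a contradiction. $\square$

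**Corollary 2.** *A 2-clustering for each admissible profile can be found in deterministic time $n^{O(1+\log r)}$.*

*Proof.* Give a pair $e$ the weight $\sum_{j:\,e\in G_j}2^{-j}$. By Lemma 1, every cut has weight at least 1, and $\mathcal S$ has weight less than $2\ell$. For each sequence $(G_j)$ whose minimum cut is at least 1, list the cuts of weight less than $2\ell$. There are at most $n^{4\ell}$ of them. $\square$

### 3.2 Optimal $k$-clusterings

For larger $k$, these weights only make $\mathcal S$ a $2\ell$-approximate minimum $k$-cut, which leads to an exponent of order $k\ell$. To obtain $k+\ell$ we keep the $\ell$ constraints separate. Put $h=k-1+\ell$.

**Lemma 3.** *Let $\mathcal S$ be admissible, and let $\mathcal P$ be any partition of $S$ into $N\ge h$ blocks. Let $m_j$ be the number of pairs of $G_j$ joining different blocks. Then $m_j\ge 2^jN/(2h)$ for some $j$.*

*Proof.* Suppose not. Let $\deg_j(v)$ count the pairs of $G_j$ leaving block $v$, and consider the polytope
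$$\Big\{x\in[0,1]^{\mathcal P}:\ \sum_v x_v\deg_j(v)\le 2hm_j/N\ \text{ for }0\le j<\ell\Big\}.$$
It contains the constant vector $h/N$, so it has a vertex $x$ with $\sum_vx_v\ge h$. A vertex has at most $\ell$ fractional coordinates. Hence at least $h-\ell=k-1$ coordinates of $x$ equal 1.

Make $k-1$ of these blocks into clusters, and merge the others into one cluster, which is nonempty because $N\ge k$. This $k$-clustering cuts at most $2hm_j/N<2^j$ pairs of each $G_j$, contradicting Lemma 1. $\square$

**Theorem 4.** *There are at most $n^{4k+6\log r+2}$ admissible profiles. A randomized algorithm that only compares distances finds a $k$-clustering for every one of them, with probability at least $1-2^{-n}$, in time $n^{O(k+\log r)}$.*

*Proof.* If $n\le4h$, list all $k^n\le n^{4h}$ assignments of points to clusters. Otherwise do the following for each sequence $(G_j)$, starting from singleton blocks. While there are more than $4h$ blocks, choose $j$ to maximize $m_j/2^j$, pick one of these $m_j$ pairs uniformly, and merge its two blocks. Abandon the sequence if there is no such pair. At the end, output all $k$-clusterings of the $4h$ blocks.

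Fix an admissible $\mathcal S$ and its sequence. By Lemmas 1 and 3, a step with $N$ blocks picks a pair cut by $\mathcal S$ with probability at most $2^{j+1}/m_j\le4h/N$. So $\mathcal S$ is output with probability at least
$$\prod_{N=4h+1}^n\Big(1-\frac{4h}N\Big)=\binom n{4h}^{-1}.$$
A run outputs at most $n^{2\ell}k^{4h}$ clusterings. Since $h\ge k$, the number of admissible clusterings is at most
$$n^{2\ell}k^{4h}\binom n{4h}\le n^{2\ell}\Big(\frac{ekn}{4h}\Big)^{4h}\le n^{2\ell+4h}\le n^{4k+6\log r+2}.$$
After $n^2\binom n{4h}$ runs, the probability of missing any of them is at most $k^ne^{-n^2}\le2^{-n}$. $\square$

In particular, minimum-norm $k$-cut can be solved exactly in time $n^{O(k+\log n)}$, given an oracle for the norm.

### 3.3 Generating many admissible clusterings

All our lower bounds use one kind of instance. A *frame* is a multigraph consisting of two hub nodes joined by $L$ internally disjoint paths, each with $K\ge2$ *links*. Link $(j,p)$, the $p$th link of path $j$, is a bundle of at most $b$ parallel edges with prescribed lengths in $[0.98,1]$. We allow repeated points in a data set.

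**Lemma 5.** *For any frame and any $R\ge1$, there is a set of $O(LK(R+b))$ points in the Euclidean plane, divided into one group for each node, with the following properties.*

1. *A clustering that splits a group cuts at least $R$ pairs at distance at most $0.1$.*
2. *The pairs from different groups at distance at most 1 are exactly the edges of the frame, with their prescribed lengths.*

*Proof.* Place sites at $(1.1p,2j)$ for $0\le p\le K$ and $1\le j\le L$. Add sites at spacing $0.1$ along the vertical segments $x=0$ and $x=1.1K$, for $2\le y\le2L$. Each segment represents a hub, and each other site represents an inner node. Put $R+1$ points at every site.

For link $(j,p)$, add the point $(1.1(p-1)+0.05,\,2j)$ to the group on its left. For each prescribed length $\lambda$, add the point $\lambda$ further right to the group on its right. Every added point is within $0.07$ of a site of its group. Property 1 follows, since a split must divide a site, separate neighboring sites of a hub, or separate an added point from its site.

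Points of different groups in the same column, or in nonadjacent columns, are at least 2 apart. Points in adjacent columns are at least $1.03$ apart horizontally, unless both were added for links between those columns. In that case they belong to the same link or are at least 2 apart. This gives property 2. $\square$

The proof also works for the $\ell_1$ distance, and we can increase $n$ by putting more points at a site.

A *transversal* $(p_1,\dots,p_L)$ is the 2-clustering that splits no group and cuts exactly the links $(j,p_j)$. **Every other 2-clustering splits a group or cuts two links of one path.** Indeed, if no group is split, the numbers of links cut on the different paths have equal parity and are not all zero.

We name lengths by pairs $[i,p]$, with $i\ge1$ and $-K\le p\le K$, embedded in $[0.98,1]$ in lexicographic order. We call $i$ the *stage*.

**Theorem 6.** *For fixed $r\ge2$, a planar data set can have $\Omega(n^{\lfloor\log r\rfloor})$ admissible profiles of 2-clusterings. For large $n$, $2\le k\le n^{1/3}$ and $2\le r\le n^2$, the maximum number of admissible profiles is $n^{\Theta(\min(k,r)+\log r)}$, both in the plane and for arbitrary distances.*

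*Proof.* The upper bound follows from Theorem 4 and the trivial bound $n^{2r}$.

For the lower bound we may use smaller values of $r$ and $k$. An admissible profile extends to an admissible profile of any greater length. Also, if $|S|>r$, adding one very distant point turns the admissible profiles for $k$ clusters into those for $k+1$. To see this, note that making the new point a singleton preserves a profile. Conversely, any $(k+1)$-clustering induces at least $k$ clusters on $S$, and merging them down to $k$ only removes cut pairs.

First take $k=2$ and $r=R=2^L$. Give link $(1,p)$ the lengths $[1,p]$ and $[L+1,-p]$. For $2\le j\le L$, give link $(j,p)$ exactly $2^{j-2}$ copies of each of $[j,-p]$ and $[j,p]$. In the profile of a transversal, positions $2^{j-1},\dots,2^j-1$ have stage $j$, and position $2^L$ has stage $L+1$. For each $j$, one entry increases strictly with $p_j$ and another decreases strictly, and neither depends on the other paths. So distinct transversals have incomparable profiles.

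No other 2-clustering dominates a transversal. If it splits a group, all its entries are at most $0.1$. If it cuts two links of path $j$, its entry $D_{2^j}$ has stage at most $j$, whereas a transversal has stage $j+1$ there. We obtain $K^L$ admissible profiles on $O(L2^LK)$ points, which proves the first assertion. For general $r$, take $L=\lfloor\log\min(r,\sqrt n)\rfloor$ and $K=\lceil n^{1/3}\rceil$ to get $n^{\Omega(\log r)}$.

Next put $g=\min(k-1,\lfloor r/2\rfloor)$, and use $g+1$ clusters, profiles of length $R=2g$, and the frame above with $L=1$. A clustering that splits no group cuts at least $g$ links. So every profile is weakly dominated by one obtained by cutting exactly $g$ links. In such a profile the first $g$ entries increase with the positions of the links, and the last $g$ decrease. These $\binom Kg$ profiles are therefore incomparable and admissible. With $K=\Theta(n/g)$, their number is at least $(K/g)^g=n^{\Omega(g)}$. The larger of our two lower bounds proves the theorem. $\square$

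### 3.4 Hardness of a single criterion

A long list does not by itself make any one criterion hard. We now use the position of the cut on each path to encode a block of Boolean variables.

**Theorem 7.** *Under ETH, neither of the following problems can be solved in time $n^{o(\log n)}$ on inputs of length polynomial in $n$.*

1. *Given $r<n$ and rational points in the plane, find a 2-clustering maximizing $\sum_{i\le r}2^{i-1}D_i$.*
2. *Find a minimum-norm 2-cut, for an explicitly given norm that can be evaluated in polynomial time.*

*Proof.* Take an instance of Not-All-Equal 3-SAT, and include with each clause the clause with all three literals negated. The resulting 3-CNF formula, with $\nu$ variables and $m=O(\nu^3)$ clauses, is satisfiable exactly when the instance is. A satisfying assignment makes one or two literals true in each clause. Divide the variables into $L=\lceil\sqrt\nu\rceil$ blocks of $L$ variables, adding unused variables if necessary. Take $K=2^L$, and identify the links of path $j$ with the assignments to block $j$.

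*The frame.* Put $T=L+2m$ and $a_j=5^jL$. We use lengths $0.98=t_1<\dots<t_{T+1}=1$, fixed below. The number of edges of link $(j,p)$ with length at most $t_\sigma$ is

- $0$ if $\sigma<j$, and $a_j$ if $j\le\sigma\le L$;
- $a_j+3\sigma+f$ if $\sigma=L+2i-1$, where $f$ counts the literals of clause $i$ from block $j$ that $p$ makes false;
- $a_j+3\sigma+f'$ if $\sigma=L+2i$, where $f'$ counts those that $p$ makes true.

These numbers are nondecreasing in $\sigma$. Define $b_\sigma=a_1+\dots+a_\sigma$ for $\sigma\le L$, and $b_\sigma=b_L+3L\sigma$ for $\sigma>L$. Let $r=R=2a_L+b_T+3$, add $r$ edges of length 1 to every link, and apply Lemma 5. Then $r<n=2^{O(L)}$.

For a 2-clustering, let $c(t)$ count its cut pairs at distance at most $t$, and put $c_\sigma=c(t_\sigma)$. A transversal has $c_\sigma=b_\sigma$ for $\sigma\le L$. At the two indices belonging to a clause, $c_\sigma-b_\sigma$ is its number of false literals and then its number of true literals. Every other 2-clustering has, for some $j\le L$,
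$$\min(c_j,r)\ \ge\ 2a_j\ \ge\ b_1+\dots+b_j+L, \tag{1}$$
where the last step uses $b_1+\dots+b_j\le\frac{25}{16}a_j$.

*The linear criterion.* Put $B=6m+1$. Choose $t_{\sigma+1}-t_\sigma$ to be $\varepsilon B2^{-b_\sigma}$ for $\sigma\le L$ and $\varepsilon2^{-b_\sigma}$ for $\sigma>L$, where $\varepsilon$ makes these gaps sum to $0.02$. All coordinates have polynomially many bits. Every 2-clustering has $D_r\le1$, so
$$\sum_{i\le r}2^{i-1}(1-D_i)=\int_0^1\big(2^{\min(c(t),r)}-1\big)\,dt\ \ge\ \varepsilon Q-0.02,$$
where
$$Q=B\sum_{\sigma\le L}2^{\min(c_\sigma,r)-b_\sigma}+\sum_{L<\sigma\le T}2^{\min(c_\sigma,r)-b_\sigma}.$$
Equality holds for transversals. For a transversal, a clause contributes $2+4$ to $Q$ if it has one or two true literals, and $1+8$ otherwise. Thus $Q=BL+6m$ for satisfying transversals, and $Q$ is larger for the other transversals. By (1), all remaining 2-clusterings have $Q\ge B2^L\ge BL+B>BL+6m$. So if the formula is satisfiable, every optimum gives a satisfying assignment.

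*The norm.* Give a pair $e$ the integer weight $|\{\sigma\le T:d(e)\le t_\sigma\}|$. The vector $x$ of cut weights then has $c_\sigma$ entries of size at least $T+1-\sigma$. Define $b'_\sigma=b_\sigma$ for $\sigma\le L$, and let $b'_\sigma$ be $b_\sigma+2$ at the first index of each clause and $b_\sigma+1$ at the second. This sequence is increasing. Let $z$ have entries in $\{0,\dots,T\}$, exactly $b'_\sigma$ of which are at least $T+1-\sigma$. Writing $\mathrm{Top}_q$ for the sum of the $q$ largest absolute values, define the monotone symmetric norm
$$\|x\|=\max_{q\ge1}\ \mathrm{Top}_q(x)/\mathrm{Top}_q(z).$$

For $x\ge0$ and $\tau\ge0$ put $U_x(\tau)=\sum_e\max(x_e-\tau,0)$. We have $\mathrm{Top}_q(x)=\min_{\tau\ge0}(q\tau+U_x(\tau))$ and $U_x(\tau)=\max_{q\ge0}(\mathrm{Top}_q(x)-q\tau)$. Hence $\|x\|\le1$ exactly when $U_x\le U_z$. It suffices to test the integers $\tau=T-\sigma$, which gives
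$$c_1+\dots+c_\sigma\le b'_1+\dots+b'_\sigma\qquad(1\le\sigma\le T).$$
By (1), only transversals can pass. For a transversal the two sides agree except at the first index of a clause, where they differ by its number of false literals minus 2. So a cut of norm at most 1 exists exactly when the formula is satisfiable.

In both cases an $n^{o(\log n)}$ algorithm decides the formula in time $2^{o(L^2)}=2^{o(\nu)}$. $\square$

This matches Corollary 2. Under the randomized form of ETH, the proof also excludes randomized algorithms.

## 4 Decreasing Weights and Kernels

We now consider two classes of criteria for which the exponent is smaller. Throughout this section $k=2$, and we identify a 2-clustering with one of its sides $A$.

### 4.1 Decreasing weights

Let $w_1\ge\dots\ge w_r\ge w_{r+1}=0$. Let $t_1<\dots<t_M$ be the distinct values among the distances and the padding value. Let $E_a$ be the set of pairs at distance at most $t_a$, and let $c_a(A)$ count those cut by $A$. For a *term* $\theta=(a,q)$ put $y_\theta(A)=\min(1,c_a(A)/q)$. For $a<M$ we have $D_i\le t_a$ exactly when $c_a(A)\ge i$. Therefore
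$$\sum_{i\le r}w_i(t_M-D_i)=\sum_{a<M}\sum_{q\le r}\mu_{(a,q)}\,y_{(a,q)}(A)=:F(A),$$
where $\mu_{(a,q)}=q(w_q-w_{q+1})(t_{a+1}-t_a)\ge0$. We wish to minimize $F$.

We again merge blocks, but now we guess only a power of two in each round, and compute the distance threshold from it. A pair joining two different blocks *touches* both of them.

**Lemma 8.** *Suppose that $S$ is partitioned into $N\ge128$ blocks, that some union $A$ of blocks minimizes $F$, and that no single block does. There is a randomized polynomial time procedure, not depending on $A$, which with probability $\Omega(1/\log 2r)$ returns pairs that are not cut by $A$ and together touch at least $N/384$ blocks.*

*Proof.* Only pairs joining different blocks will be sampled. Let $x_\theta$ be the average of $y_\theta(v)$ over the blocks $v$. A term of $F$ with $\mu_\theta>0$ is *dense* if $x_\theta>1/16$, and *sparse* otherwise. The procedure guesses which of the following cases holds. In the first it also guesses $q'$, so there are $O(\log 2r)$ possible guesses.

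*Case 1: some dense term $(a,q)$ has $y_{(a,q)}(A)<1$.* Let $q'$ be the power of two with $q\le q'<2q$. Compute the least $a'$ with $x_{(a',q')}\ge1/32$. Since $x_{(a,q')}\ge x_{(a,q)}/2$, we have $a'\le a$, and so $c_{a'}(A)<q'$. Sample each pair of $E_{a'}$ independently with probability $1/(2q')$. With probability at least $1/2$, no pair cut by $A$ is sampled.

Let $z_v$ be the value of $y_{(a',q')}(v)$ after the pairs cut by $A$ are deleted. Then $\sum_vz_v\ge N/32-2\ge N/64$. Block $v$ is touched by a sampled uncut pair with probability at least $1-e^{-z_v/2}\ge z_v/3$. Given that no cut pair is sampled, the expected number of touched blocks is thus at least $N/192$.

*Case 2: every dense term has $y_\theta(A)=1$.* Let $F_0$ be the sum of the sparse terms of $F$. For every block $v$ we have $F(v)>F(A)$, and the dense terms contribute no more to $F(v)$ than to $F(A)$. Hence $Z:=\min_vF_0(v)>F_0(A)$. For sparse $\theta$, put $\rho_\theta=\min(\mu_\theta/Z,r)$. Since a nonzero $y_\theta(v)$ is at least $1/r$,
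$$\sum_\theta\rho_\theta y_\theta(A)\le1,\qquad \sum_\theta\rho_\theta y_\theta(v)\ge1\quad\text{for every block }v. \tag{2}$$

For each sparse $\theta=(a,q)$ run $2r$ independent trials. A trial is *active* with probability $\rho_\theta/(2r)\le1/2$, in which case it samples each pair of $E_a$ independently with probability $1/q$. Return all sampled pairs.

Call a trial *bad* if it samples a pair cut by $A$. An active trial is bad with probability at most $y_\theta(A)$. By (2), the probabilities of the trials being bad sum to at most 1, and each is at most $1/2$. So with probability at least $1/4$, none is bad.

An active trial touches $v$ with probability between $y_\theta(v)/2$ and $y_\theta(v)$. For an active trial we claim that
$$\mathbb E\big[\mathbf 1_{\rm bad}\cdot(\text{number of touched blocks})\big]\le y_\theta(A)\,(Nx_\theta+2).$$
This is immediate if $y_\theta(A)=1$. Otherwise the uncut pairs, whose sampling is independent of badness, contribute at most $y_\theta(A)Nx_\theta$. The cut pairs contribute at most $2c_a(A)/q=2y_\theta(A)$. This proves the claim.

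Let $\beta_v$ be the expected number of bad trials touching $v$. The claim and (2) give $\sum_v\beta_v\le N/16+2\le N/8$, so at least half of the blocks have $\beta_v\le1/4$. For such a block, (2) shows that the expected number of trials that touch it and are not bad is at least $1/2-1/4$. Conditioning on no trial being bad preserves independence, and can only increase each trial's probability of this event. The block is then touched with probability at least $1-e^{-1/4}>1/5$. The conditional expected number of touched blocks is at least $N/10$.

In either case, the number of touched blocks is at most $N$ and has conditional mean at least $N/192$. It is therefore at least $N/384$ with conditional probability at least $1/384$. $\square$

**Theorem 9.** *For rational distances, $r\ge4$ and rational weights $w_1\ge\dots\ge w_r\ge0$, a 2-clustering maximizing $\sum_iw_iD_i$ can be found with high probability in time $n^{O(\log\log r)}$ times a polynomial in the input length.*

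*Proof.* Start from singleton blocks. In each round, record every block as a candidate, run the procedure of Lemma 8, and merge along the returned pairs. Once fewer than 128 blocks remain, record all their 2-clusterings and stop. Stop in any case after $\lceil768\ln n\rceil$ rounds.

Fix a minimizer $A$. Until an optimum has been recorded, each round has probability $\Omega(1/\log r)$ of keeping $A$ a union of blocks while removing at least a $1/768$ fraction of the blocks. An optimum is therefore recorded with probability $(\Omega(1/\log r))^{O(\log n)}=n^{-O(\log\log r)}$. Repeat and return the best candidate. $\square$

Only values of $q$ with $w_q>w_{q+1}$ need to be considered in Case 1. So the algorithm is polynomial when the weights take a bounded number of distinct values.

### 4.2 Kernels

Another way to soften single-linkage is to minimize $\sum_{a\in A,\,b\notin A}\varphi(d(a,b))$ for a positive nonincreasing *kernel* $\varphi$, such as a Gaussian. Each kernel gives an ordinary minimum cut problem. Call $A$ a *kernel cut* if it is optimal for some kernel. The order of the distances determines a minimum spanning tree, and the next result measures how far it is from determining a minimum cut.

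**Theorem 10.** *The maximum number of kernel cuts on $n$ points is $n^{\Theta(\log n/\log\log n)}$. The lower bound holds in the plane, with each cut the unique optimum for its kernel.*

*Proof.* Let $A$ be optimal for $\varphi$, scaled so that $A$ has weight 1. Put $C=\lceil\sqrt{\log n}\rceil$ and $J=\lceil2\log_Cn\rceil$. Round $\min(\varphi,1)$ up to the nearest of $1,C^{-1},\dots,C^{-J}$. Every cut still has weight at least 1, and $A$ has weight at most $C+n^2C^{-J}\le C+1$. The rounded weights are determined by $J$ distance thresholds. So there are at most $n^{2J}\cdot n^{2(C+1)}=n^{O(\log n/\log\log n)}$ kernel cuts.

For the lower bound, put $C=4L$ and $R=1$. Give link $(j,p)$ exactly $C^{2j-1}$ edges of length $[2j-1,p]$ and $C^{2j}$ edges of length $[2j,-p]$. Given a transversal $(p_1,\dots,p_L)$, define
$$\varphi([2j-1,p])=\begin{cases}C^{-2j+1}&p<p_j\\ C^{-2j}&p\ge p_j,\end{cases}\qquad
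\varphi([2j,-p])=\begin{cases}C^{-2j}&p>p_j\\ C^{-2j-1}&p\le p_j.\end{cases}$$
These values are nonincreasing in the length. Extend them to a kernel that equals 1 on $[0,0.1]$ and is at most $1/(4n^2)$ beyond 1.

Each link $(j,p_j)$ has total weight $2/C$, and every other link has weight at least 1. The given transversal therefore has weight at most $2L/C+1/4=3/4$. Every other 2-clustering splits a group or cuts another link, and so has weight at least 1. This gives $K^L$ kernel cuts on $O(LK(4L)^{2L})$ points. Take $K=\lceil n^{1/3}\rceil$ and the largest $L$ with $(4L)^{2L}\le\sqrt n$. Then $L=\Theta(\log n/\log\log n)$. $\square$

## 5 Results

Table 1 collects the bounds. The first two rows count clusterings, and the others give running times for exact optimization.

| Quantity | Upper bound | Lower bound |
|---|:-:|:-:|
| Admissible profiles, $k\le n^{1/3}$ | $n^{O(\min(k,r)+\log r)}$ | $n^{\Omega(\min(k,r)+\log r)}$ |
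| Kernel cuts | $n^{O(\log n/\log\log n)}$ | $n^{\Omega(\log n/\log\log n)}$ |
| Any robust criterion, $k$ clusters | $n^{O(k+\log r)}$ † | no $n^{o(\log n)}$ for $k=2$ ‡ |
| Increasing weights, $k=2$ | $n^{O(\log r)}$ | no $n^{o(\log n)}$ ‡ |
| Minimum-norm 2-cut | $n^{O(\log n)}$ | no $n^{o(\log n)}$ ‡ |
| Decreasing weights and ordered norms, $k=2$ | $n^{O(\log\log r)}$ † | open |

Table 1: Bounds for $r\ge4$. Algorithms marked † are randomized. Lower bounds marked ‡ assume ETH and take $r$ as part of the input.

## 6 Conclusions

The choice of a robust single-linkage criterion, and of its parameter up to a bound $r$, can be postponed until after the search without giving up optimality. Each doubling of $r$ costs a polynomial factor, and a cost of this order is unavoidable even in the plane. Our results are worst-case bounds, and we have not optimized constants or tested the algorithms on data.

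Two questions remain. For two clusters and fixed $r$, the exponent in the number of admissible profiles lies between $\lfloor\log r\rfloor$ and $6\log r+10$, and we do not know its exact value. We also do not know whether arbitrary decreasing weights admit a polynomial time algorithm.
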